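# Extending Partially Directed Graphical Models by Subtracting Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery algorithms often have to turn a partially directed acyclic graph (PDAG) into a DAG without creating new v-structures. Luttermann, Wienöbst and Liśkiewicz (2023) proved that their lazy variant of the Dor-Tarsi algorithm does this in expected time $O(n^3)$. We give a simpler proof, which also makes the bound deterministic. When the algorithm deletes a vertex, the number of obstructions that disappear at a childless neighbor is the difference of the two degrees. The obstructions therefore never have to be stored, indexed or revisited. The same way of counting yields an extension algorithm that runs in matrix multiplication time.

## 1. Introduction

Data rarely determine the direction of every edge of a causal graph. A learned model is thus usually a PDAG, in which some edges are left undirected. Many later computations need one DAG that agrees with this model, called a *consistent extension*. For example, such a DAG is the starting point of efficient methods for orienting a PDAG maximally (Chickering, 1995; Wienöbst et al., 2021).

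An extension can be built by repeatedly deleting a *potential-sink*, a vertex towards which all incident edges may be directed. Testing one vertex takes time $O(n^2)$, so testing every vertex again after each deletion takes $O(n^4)$ in total. The known cubic algorithms avoid this by carrying information from one deletion to the next. We show that one integer per vertex suffices, and that it can be kept up to date from the degrees alone.

**Previous Work.** The elimination scheme is due to Dor and Tarsi (1992). Wienöbst et al. (2021) gave the first $O(n^3)$ algorithm, together with a conditional lower bound for combinatorial algorithms. They recognize potential-sinks by counting edges inside neighborhoods, and the use of counters for this problem is their idea.

Luttermann et al. (2023) proposed a simpler algorithm, DTIC (their Algorithm 2). It examines each vertex at most once, when it is first needed, and records the pairs of neighbors that prevent its deletion. Their Theorem 1 states that DTIC can be implemented in expected time $O(n^3)$ on every input. They also sketch a variant that suspends and resumes scans of linked lists.

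For undirected graphs, updating the number of non-edges in each neighborhood is a classical part of minimum-fill ordering (Wing and Huang, 1975; Ng and Peyton, 2014). In that setting, our Lemma 1 is the case of this update in which no fill occurs, and we claim no novelty for it there. Nogler et al. (2026, Theorem 4.14) maintain the same undirected counts under vertex deletions using batched matrix products.

**Our contributions.** We prove the theorem of Luttermann et al. for DTIC itself, including its lazy evaluation and its degree order, with a deterministic bound in place of the expected one (Section 3). The key observation is that DTIC only keeps records for childless vertices. Edges between such vertices are undirected, and this reduces every update to a difference of degrees. Section 4 compares the argument with the earlier ones. Section 5, which the main proof does not need, derives a subcubic algorithm.

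## 2. Preliminaries

A PDAG $G$ has $n$ vertices and $m$ edges, each directed ($u\to v$) or undirected ($u-v$). It has no loops, at most one edge between any two vertices, and no directed cycle. A vertex $u$ is a *parent*, *child* or *sibling* of $v$ if $u\to v$, $u\leftarrow v$ or $u-v$, respectively, and in each case it is a *neighbor* of $v$.

We write $\mathrm{Pa}(v)$ and $\mathrm{Si}(v)$ for the sets of parents and siblings, $\deg(v)$ for the number of neighbors, and $N[v]$ for the set consisting of $v$ and its neighbors. Deleting $v$ and its edges gives $G-v$. A *v-structure* is a triple $x\to v\leftarrow y$ with $x,y$ distinct and non-adjacent. Run times refer to the word RAM.

**Definition 1.** A *consistent extension* of $G$ is a DAG that arises by orienting the undirected edges of $G$ and has the same v-structures as $G$. The set of these DAGs is $[G]$.

**Problem 1 (EXT).**
*Input:* A PDAG $G$.
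*Output:* A member of $[G]$, or $\bot$ if there is none.

A *conflict* of $v$ is an unordered pair of non-adjacent neighbors of $v$, at least one of which is a sibling of $v$. A *potential-sink* is a childless vertex without conflicts. Equivalently, it is a childless vertex $v$ with

$$N[v]\subseteq N[u]\quad\text{for all } u\in\mathrm{Si}(v). \tag{1}$$

The following fact is needed for correctness only. We include its standard proof.

**Fact 1 (Dor and Tarsi, 1992).** *Delete potential-sinks from $G$ one at a time, in any order, until there is none. If a vertex remains, then $[G]=\emptyset$. Otherwise, directing each edge towards the endpoint deleted first gives a member of $[G]$.*

**Proof.** Suppose that a nonempty graph $H$ remains and that $D\in[G]$. Take a sink $v$ of the restriction of $D$ to the vertices of $H$. It is childless in $H$, and a conflict of $v$ in $H$ would give a v-structure of $D$ that $G$ lacks. So $v$ is a potential-sink of $H$, a contradiction.

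If no vertex remains, the orientation follows a linear order and is acyclic. Each vertex was childless when deleted, so all arcs and v-structures of $G$ are kept. Each was free of conflicts when deleted, so no v-structure is added. ∎

## 3. A Short Proof of the Cubic Bound

### 3.1. The Effect of One Deletion

Deleting a vertex $v$ creates no children and no conflicts. At each remaining vertex, it destroys exactly the conflicts that contain $v$. We can count these without looking at them.

**Lemma 1.** *Let $v$ be a potential-sink and let $u\ne v$ be childless. The number of conflicts of $u$ that contain $v$ is $\deg(u)-\deg(v)$ if $u\in\mathrm{Si}(v)$, and zero otherwise.*

**Proof.** Two childless vertices are either non-adjacent or siblings. In the first case, no conflict of $u$ contains $v$. In the second, those that do are the pairs $\{v,x\}$ with $x\in N[u]\setminus N[v]$. By (1), there are $\deg(u)-\deg(v)$ of them. ∎

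For example, take $a\to c\leftarrow b$ together with an undirected triangle on $c,d,e$. The conflicts of $c$ are $\{a,d\}$, $\{b,d\}$, $\{a,e\}$ and $\{b,e\}$. Deleting the potential-sink $e$ removes $\deg(c)-\deg(e)=4-2$ of them. Deleting $d$ next removes the other $3-1$.

### 3.2. Dor-Tarsi with Degree Differences

In the algorithm below, all graph notions refer to the current graph $G$.

**Algorithm 1:** DTIC with one counter per vertex.

```
 1  D := edgeless graph on the vertices of G;  C[v] := false for all v
 2  while G has a vertex do
 3      foreach vertex v of G, by increasing degree, do
 4          if C[v] = false and v is childless then
 5              b[v] := number of conflicts of v;  C[v] := true
 6          if C[v] = true and b[v] = 0 then
 7              b[u] := b[u] − (deg(u) − deg(v))  for all u ∈ Si(v) with C[u] = true
 8              add u → v to D for all neighbors u of v;  G := G − v
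 9              break
10      if no vertex was deleted in this round then return ⊥
11  return D
```

DTIC, as specified by Luttermann et al., is this procedure with a set $B[v]$ in place of the number $b[v]$. There, line 5 stores the conflicts of $v$ in $B[v]$, line 6 tests whether $B[v]$ is empty, and line 7 removes the pairs containing $v$ from all sets. (They record a conflict of two siblings in both orders, which does not affect the test.)

**Theorem 1.** *DTIC can be implemented deterministically in worst-case time $O(n^3)$, namely by Algorithm 1.*

**Proof.** We claim that every remaining vertex $u$ with $C[u]=\mathit{true}$ is childless and has exactly $b[u]$ conflicts. This holds when $C[u]$ is set. While the claim holds, only potential-sinks pass line 6, so line 7 preserves it through each deletion by Lemma 1. The conflicts counted by $b[u]$ are precisely those that DTIC retains in $B[u]$. With ties in line 3 broken alike, the two procedures therefore make the same decisions.

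Store $G$ as an adjacency matrix. Line 5 runs at most once per vertex and takes time $O(n^2)$ by trying all pairs. There are at most $n$ rounds. The other work of a round consists of reading the degrees and the childless vertices off the matrix, sorting and scanning the vertices, and executing lines 7 and 8 at most once. This also takes time $O(n^2)$. ∎

By the claim, a visited vertex passes line 6 if and only if it is a potential-sink. Fact 1 thus shows that Algorithm 1 solves EXT on all PDAGs, including those without an extension. Besides the graphs $G$ and $D$, it uses $O(n)$ words of memory.

## 4. Comparison with Earlier Proofs

All the cubic algorithms rest on Fact 1 and allow quadratic time for examining one neighborhood. They differ in how they handle deletions.

| Argument | Kept for each vertex | What deletions require |
|---|---|---|
| Wienöbst et al. (2021) | Edge counts for its neighborhood | Further passes over pairs of neighbors to correct the counts |
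| Luttermann et al. (2023), Theorem 1 | A set of up to $\Theta(n^2)$ pairs | A second index locating the pairs that contain a given vertex, and constant-time removal from the sets |
| Their linked-list variant | The position of a suspended scan | Keeping positions valid as the lists shrink, and amortizing over the resumed scans |
| Section 3 | One integer and a flag | At most one subtraction per sibling |

The earlier arguments are not long, but each returns to individual pairs of neighbors after a deletion and must organize and bound that work. Lemma 1 eliminates this step: after line 5, no pair of neighbors of that vertex is inspected on its behalf again. Over the whole run, line 7 changes a counter at most once per edge.

## 5. Application to Subcubic Extension

Since the updates take only linear time in total, it pays to compute all counts at the start by a faster method. This requires a count that can also be updated at vertices with children, and triangles provide one.

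A *triangle* is a set of three pairwise adjacent vertices. One of them is a *collider* of the triangle if the other two are its parents. Let $t(v)$ be the number of collider-free triangles that contain $v$.

**Lemma 2.** *A childless vertex $v$ is a potential-sink if and only if*

$$t(v)=\binom{\deg(v)}{2}-\binom{|\mathrm{Pa}(v)|}{2}. \tag{2}$$

*Deleting a potential-sink $v$ lowers $t$ by $\deg(v)-1$ at each of its siblings, by $|\mathrm{Si}(v)|$ at each of its parents, and nowhere else.*

**Proof.** As $v$ is childless, only $v$ can be a collider of a triangle containing it. Hence $t(v)$ counts the adjacent pairs among those pairs of neighbors of $v$ that include a sibling. The right side of (2) counts all such pairs, so equality means that $v$ has no conflict. In that case, each such pair forms a collider-free triangle with $v$. A sibling lies in $\deg(v)-1$ of the pairs and a parent in $|\mathrm{Si}(v)|$. ∎

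We use two published results. First, $n\times n$ matrices can be multiplied with $O(n^\omega)$ arithmetic operations for a constant $2\le\omega<2.38$ (Coppersmith and Winograd, 1990); any better exponent can be substituted. Second, the triangles of a graph can be listed deterministically in time $O(n+m^{3/2})$ (Chiba and Nishizeki, 1985).

**Theorem 2.** *Given adjacency lists and all values $t(v)$, EXT can be solved deterministically in time $O(n+m)$. Consequently, EXT can be solved in time $O(\min\{n^\omega,\;n+m^{3/2}\})$.*

**Proof.** For every remaining vertex, maintain $t$ and the numbers of its parents, children and siblings. By (2), testing for a potential-sink then takes constant time. Put all potential-sinks into a queue, noting that a potential-sink remains one when other vertices are deleted.

While the queue is nonempty, take a vertex from it, mark it as deleted and traverse its original adjacency list. For each remaining neighbor, update the four numbers, using Lemma 2 for $t$, and enqueue the neighbor if it has just become a potential-sink. Each list is traversed at most once, so this takes time $O(n+m)$. Fact 1 gives the answer.

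The initial values of $t$ can be found by listing all triangles. Alternatively, let $M$ be the symmetric $0/1$ adjacency matrix, and let $P$ be the $0/1$ matrix with $P_{xy}=1$ exactly if $x\to y$. A triangle has at most one collider, so

$$t(v)=\tfrac12(M^3)_{vv}-\tfrac12(P^{\mathsf T}MP)_{vv}-(PP^{\mathsf T}M)_{vv}.$$

The three terms count all triangles containing $v$, those whose collider is $v$, and those whose collider is one of the other two vertices. A constant number of matrix products thus suffices. ∎

This is compatible with the cubic lower bound of Wienöbst et al. (2021), which concerns combinatorial algorithms only.

## 6. Conclusions

The closed neighborhood of a potential-sink is contained in that of each sibling, so the effect of deleting it can be read off the degrees. This gives the cubic bound for DTIC using only arrays and subtraction. It also shows that, once triangles have been counted, the rest of the extension problem takes linear time. We have not measured the practical run time of either algorithm.
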